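# Robust failure of the Painlevé–Kuratowski lower convergence for naturally quasi convex set optimization problems in three or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Han, Zhang and Huang (2020) proved the Painlevé–Kuratowski convergence of solution sets and the extended well-posedness for set optimization problems with strictly naturally quasi $C$-convex objectives. We examine how far strictness can be removed. Consider the continuous, compact-valued, naturally quasi $C$-convex mappings from a convex body in $\mathbb R^m$ to $\mathbb R^l$, where $C$ is a closed, convex, pointed cone with interior. For $m\ge3$ and $l\ge2$ we construct a nonempty open set of such mappings, in the uniform metric, all of which violate the lower convergence. For each of them there are polytopes $D_n\to D$, depending on the mapping, such that the solution set on $D$ is a segment and the solution set on every $D_n$ is the same endpoint. We also prove that the strict mappings are dense modulo $C$ if and only if $m=1$ or $l=1$. In contrast, in all dimensions, a generic mapping of the class has the upper convergence and the extended well-posedness on all compact convex subsets of the body.

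**Keywords** Set optimization problem · Natural quasi convexity · Painlevé–Kuratowski convergence · Extended well-posedness · Baire category

**Mathematics Subject Classification** 49K40 · 90C31 · 26B25

## 1 Introduction

Convergence theorems for the solution sets of perturbed optimization problems usually rest on a strict convexity assumption. In set optimization, Karuna and Lalitha (2019) studied external and internal stability. Han et al. (2020) obtained the lower convergence, the upper convergence and the extended well-posedness for minimal solutions when the objective is strictly naturally quasi $C$-convex. Later, Ansari et al. (2022) used strict quasiconnectedness for an order defined by the Minkowski difference, and Peng et al. (2024) treated general ordering sets. Very recently, Han (2026) studied the stability of approximate weak solutions under cone sequential compactness.

Simple examples show that strictness cannot just be deleted. For convex problems, however, these examples are exceptional: they disappear once an arbitrarily small quadratic term is added. Perturbations of this kind underlie the density and genericity theorems for well-posed problems; see Ioffe and Lucchetti (2005) for the scalar case and Rocca (2021) for the vector case. One would therefore expect the conclusions of Han et al. (2020) to hold for most naturally quasi $C$-convex objectives.

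Our first purpose is to refute this expectation for the lower convergence. For $m,l\ge2$ we construct a mapping all of whose small continuous, naturally quasi $C$-convex perturbations are constant, modulo $C$, on a convex body of minimal solutions (Theorem 3.1). Its central cross-sections remain exact triangles under the perturbation. For $m\ge3$ the body therefore has a straight edge, and the lower convergence fails along this edge (Theorem 3.2). For $C=\mathbb R^3_+$ the mapping is single-valued and piecewise affine, and the failure persists up to the distance $1/28$. We also find all dimensions in which the strict mappings are dense modulo $C$ (Theorem 3.3).

Natural quasi convexity was studied by Tanaka (1994) and Kuroiwa (1996). The closest rigidity results known to us are due to Debreu and Koopmans (1982) and Ararat et al. (2022), who derive convexity from quasi convexity under separability or locality assumptions. Our perturbations have no such structure. They are only uniformly close to one given mapping.

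Our second purpose is to show that the expectation is correct for the other conclusions. A generic naturally quasi $C$-convex objective has the upper convergence and the extended well-posedness on all compact convex subsets of its domain at once (Theorem 4.1). Thus strictness is generically superfluous in Theorems 3.3, 4.1 and 4.2 of Han et al. (2020), but not in their Theorem 3.2(c) when $m\ge3$ and $l\ge2$.

Section 2 collects definitions and lemmas. Section 3 contains the construction and its consequences. Section 4 treats the upper convergence and the extended well-posedness.

## 2 Preliminaries

Let $X=\mathbb R^m$ and $Y=\mathbb R^l$ be Euclidean spaces with closed unit balls $B_X$ and $B_Y$. Let $C\subseteq Y$ be a closed, convex, pointed cone with dual cone $C^*$, and fix $e\in\operatorname{int}C$. Let $\mathcal K$ be the family of nonempty compact subsets of $Y$, with the Hausdorff distance $H$. For $A,B\in\mathcal K$ and $\varepsilon\ge0$, write
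$$A\le^l_\varepsilon B\iff B\subseteq A+C+\varepsilon e,\qquad A\ll^l_\varepsilon B\iff B\subseteq A+\operatorname{int}C+\varepsilon e.$$
We omit $\varepsilon$ when it is zero, and we write $A\sim B$ if $A+C=B+C$.

Fix a convex body $K\subseteq X$, that is, a compact convex set with interior. All feasible sets are nonempty subsets of $K$. For $F:K\to\mathcal K$ we study
$$\text{(SOP)}\qquad \min F(x)\quad\text{subject to}\quad x\in D.$$

**Definition 2.1** The set $E_l(F,\varepsilon,D)$ consists of the points $x\in D$ such that, for $u\in D$, $F(u)\le^l_\varepsilon F(x)$ implies $F(x)\le^l_\varepsilon F(u)$. The set $W_l(F,\varepsilon,D)$ is defined likewise with $\ll^l_\varepsilon$. For $\varepsilon=0$ we write $E_l(F,D)$ and $W_l(F,D)$.

The limits of sequences $x_n\in D_n$ form the set $\operatorname{Li}D_n$, and their cluster points form $\operatorname{Ls}D_n$. We write $D_n\to D$ for the Painlevé–Kuratowski convergence $\operatorname{Ls}D_n\subseteq D\subseteq\operatorname{Li}D_n$.

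**Definition 2.2** (Han and Huang 2018) The mapping $F$ is *naturally quasi $C$-convex* on a convex set $D$ if, for all $x_1,x_2\in D$ and $z\in[x_1,x_2]$, there is $\lambda\in[0,1]$ with
$$F(z)\le^l\lambda F(x_1)+(1-\lambda)F(x_2).\tag{1}$$
It is *strictly naturally quasi $C$-convex*, or briefly *strict*, if (1) can be satisfied with $\ll^l$ whenever $z\ne x_1,x_2$.

Let $\mathcal N$ be the set of continuous, naturally quasi $C$-convex mappings $K\to\mathcal K$. They extend continuously to $X$ through the nearest point projection. Put
$$\rho(F,G)=\sup_{x\in K}H(F(x),G(x)),\qquad \rho_C(F,G)=\sup_{x\in K}H(F(x)+C,G(x)+C).$$
Then $\rho_C\le\rho$. The solution sets and the properties in Definition 2.2 depend only on $F+C$.

**Lemma 2.1** (Han et al. 2020, Remark 2.4, Theorems 3.1 and 3.2(c)) *Let $F\in\mathcal N$, $D_n\to D$ and $0\le\varepsilon_n\to0$.*

(i) *$E_l(F,\varepsilon_n,D_n)\subseteq W_l(F,\varepsilon_n,D_n)$ and $\operatorname{Ls}W_l(F,\varepsilon_n,D_n)\subseteq W_l(F,D)$.*

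(ii) *If $D_n$ and $D$ are compact and convex and $F$ is strict on $D$, then $E_l(F,D)\subseteq\operatorname{Li}E_l(F,\varepsilon_n,D_n)$ and $W_l(F,D)\subseteq\operatorname{Li}W_l(F,\varepsilon_n,D_n)$.*

Let $\mathcal P$ be the convex cone of continuous functions $p:\mathcal K\to\mathbb R$ that are nondecreasing for $\le^l$ and satisfy
$$p(\lambda A+(1-\lambda)B)\le\lambda p(A)+(1-\lambda)p(B),\qquad\lambda\in[0,1].$$
It contains the constants and the functions
$$d_y(A)=d(y,A+C),\qquad \sigma_\xi(A)=\min_{a\in A}\langle\xi,a\rangle,\qquad \Psi(A)=\int_Y d_y(A)^2\exp(-\|y\|^2)\,dy,$$
where $y\in Y$ and $\xi\in C^*$ is a unit vector. Both $d_y$ and $\sigma_\xi$ are $1$-Lipschitz with respect to $H(A+C,B+C)$. Since $A+C$ is closed,
$$A\le^l B\iff d_y(A)\le d_y(B)\quad\text{for all }y\in Y.\tag{2}$$
By (1), $p\circ F$ is continuous and quasiconvex for all $p\in\mathcal P$ and $F\in\mathcal N$.

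**Remark 2.1** By (2), the relation $\le^l$ is closed in $\mathcal K\times\mathcal K$. Hence (1) passes to uniform limits, and $(\mathcal N,\rho)$ is complete. If $A\ll^lB$, compactness gives $A\le^l_\varepsilon B$ for some $\varepsilon>0$. Hence $\ll^l$ is open. Moreover, $A\ll^lB$ implies $\sigma_\xi(A)<\sigma_\xi(B)$ and so excludes $B\ll^lA$.

The next lemma regularizes in the image space, in the spirit of the cone dilations of Henig (1982).

**Lemma 2.2** *For $F\in\mathcal N$ and $\eta>0$, let $F_\eta(x)=F(x)+\eta\Psi(F(x))e$. Then $F_\eta\in\mathcal N$, and $\rho(F_\eta,F)\to0$ as $\eta\to0$. Moreover:*

(i) *Suppose that (1) holds and that $F(z)\not\sim F(x_i)$ for some $x_i$ having positive weight in (1). Then $F_\eta(z)\ll^l\lambda F_\eta(x_1)+(1-\lambda)F_\eta(x_2)$.*

(ii) *If $F+C$ is constant on no nondegenerate segment, then $F_\eta$ is strict on $K$.*

*Proof* Assume (1), and put $\alpha=d_y(F(z))$ and $\alpha_i=d_y(F(x_i))$. Then
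$$\alpha^2\le(\lambda\alpha_1+(1-\lambda)\alpha_2)^2=\lambda\alpha_1^2+(1-\lambda)\alpha_2^2-\lambda(1-\lambda)(\alpha_1-\alpha_2)^2.$$
Integration gives
$$\theta:=\lambda\Psi(F(x_1))+(1-\lambda)\Psi(F(x_2))-\Psi(F(z))\ge0.$$
If $\theta=0$, continuity in $y$ gives $\alpha=\alpha_i$ for all $y$ and each $x_i$ of positive weight, so that $F(z)\sim F(x_i)$. Since
$$\lambda F_\eta(x_1)+(1-\lambda)F_\eta(x_2)\subseteq F_\eta(z)+C+\eta\theta e,$$
we obtain $F_\eta\in\mathcal N$ and (i). The convergence holds because $\Psi\circ F$ is bounded.

For (ii), let $z$ lie strictly between $x_1$ and $x_2$. By (i) and symmetry, we may assume $F(z)\sim F(x_1)$. Choose $u\in(x_1,z)$ with $F(u)\not\sim F(z)$. Quasiconvexity and (2) give $F(u)\le^lF(z)$, and hence $\Psi(F(u))<\Psi(F(z))$.

For $s>0$, the quasiconvex function $h=(d_y+s\Psi)\circ F$ satisfies $h(u)<h(z)$. Therefore $h(z)\le h(x)$ on $[z,x_2]$. Letting $s\to0$, we get $F(z)\le^lF(x)$ on $[z,x_2]$. If $F(z)\sim F(x_2)$, quasiconvexity gives the reverse relation too, and $F+C$ is constant on $[z,x_2]$. This is excluded, so (i) applies with $\lambda=0$. □

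## 3 Painlevé–Kuratowski lower convergence

Assume $m\ge2$, except in Theorem 3.3 and Remark 3.3. After a translation and a dilation of $X$, we may suppose that $6B_X\subseteq K$. Let $\Pi=\mathbb R^2\times\{0\}$, and let $\nu_1,\nu_2,\nu_3\in\Pi$ be unit vectors with sum zero. For $\{i,j,k\}=\{1,2,3\}$, define
$$t_i(x)=\langle\nu_i,x\rangle-1,\qquad f_i=\max\{-t_i^+,\,t_j,\,t_k\},\tag{3}$$
where $t^+=\max\{t,0\}$.

Let $V$ be the closed unit ball of $\Pi^\perp$, and put
$$\Delta=\operatorname{conv}\{5\nu_1,5\nu_2,5\nu_3\}=\{x\in\Pi:\langle\nu_i,x\rangle\ge-5/2,\ i=1,2,3\}.$$
Then $\Delta+V\subseteq\operatorname{int}K$. The function $f=(f_1,f_2,f_3)$ is invariant under translations by $\Pi^\perp$.

**Lemma 3.1** *The function $f$ is naturally quasi $\mathbb R^3_+$-convex on $X$.*

*Proof* We use the known scalar criterion (see Ararat et al. 2022): it suffices that $f_\mu=\sum\mu_if_i$ be quasiconvex whenever $\mu\ge0$ and $\sum\mu_i=1$. Indeed, if $f(z)\notin[f(x_1),f(x_2)]-\mathbb R^3_+$, separation gives such a $\mu$ with $f_\mu(z)>\max\{f_\mu(x_1),f_\mu(x_2)\}$.

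We may work in $\Pi$. The function $f$ vanishes on the triangle $T=\{t_1,t_2,t_3\le0\}$. Where $t_i>0$ we have $f_i=\max\{-t_i,t_j,t_k\}$. Where $t_j>0$ or $t_k>0$ we have $f_i=\max\{t_j,t_k\}$. Thus $f_\mu$ is locally convex outside $T$, and it is convex on every line that misses $T$.

Consider a line that meets $T$ and avoids its vertices. It crosses two different sides, say $t_j=0$ and $t_i=0$, and $f_\mu$ is convex on both outer rays. We may assume $\mu_j\le1/2$. Just outside the side $t_j=0$ we have $f_\mu=(1-2\mu_j)t_j\ge0$. Traversing the line from that end, we see that $f_\mu$ is first nonincreasing, then zero, and then convex. Hence it is quasiconvex on the line. Lines through a vertex are covered by continuity. □

In the next two lemmas, $\mathcal H$ is a convex cone of continuous quasiconvex functions on $K$. We assume that it contains $g_1,g_2,g_3$ with
$$|g_i-f_i|<\tfrac1{28}\quad\text{on }K.\tag{4}$$

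**Lemma 3.2** *There is an open set $U$ with $V\subseteq U\subseteq K$ on which every $h\in\mathcal H$ is constant.*

*Proof* For $i\ne j$ put $p_{ij}=(2\nu_i-5\nu_j)/3$ and $h_{ij}=4g_i+3g_j$. We have $p_{ij}+p_{ik}=3\nu_i$ and $p_{ji}+p_{ki}=-4\nu_i$. Collecting the coefficient of each $c_i$ therefore gives
$$\sum_{i\ne j}\langle4c_i+3c_j,\,p_{ij}\rangle=0\qquad\text{for all }c_1,c_2,c_3\in X.\tag{5}$$

At $p_{ij}$ we have $(t_i,t_j,t_k)=(\frac12,-3,-\frac12)$. Hence $p_{ij}\in\Delta$, $f_i(p_{ij})=-\frac12$ and $f_j(p_{ij})=\frac12$. Fix $v\in V$. By (4),
$$h_{ij}(v+p_{ij})<-\tfrac14<h_{ij}(v).$$
Thus there is $r>0$ such that, for all $i\ne j$,
$$h_{ij}(x+p_{ij}+w)<h_{ij}(x)\qquad(x\in v+rB_X,\ w\in rB_X),\tag{6}$$
and all these points lie in $K$. Quasiconvexity gives
$$h_{ij}(x+s(p_{ij}+w))\le h_{ij}(x),\qquad 0\le s\le1.\tag{7}$$

Extend $g_i$ by zero, and let $\tilde g_i$ be its convolution with a nonnegative smooth mollifier supported in $\frac r2B_X$. Then $\tilde h_{ij}=4\tilde g_i+3\tilde g_j$ satisfies (7) for $x\in v+\frac r2B_X$. Differentiating at $s=0$ and maximizing over $w$, we obtain
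$$\langle\nabla\tilde h_{ij}(x),p_{ij}\rangle+r\|\nabla\tilde h_{ij}(x)\|\le0.$$
Add these six inequalities. The inner products cancel by (5) with $c_i=\nabla\tilde g_i(x)$, so every $\nabla\tilde h_{ij}(x)$ vanishes. Shrinking the mollifier shows that $h_{ij}$ is constant on $v+\frac r2B_X$.

Now let $h\in\mathcal H$. By compactness, (6) remains true with the same $r$ when each $g_i$ is replaced by $g_i+\eta h$ and $\eta>0$ is small. Hence $h_{ij}+7\eta h$, and therefore $h$, is constant on the same ball. Let $U$ be the union over $v\in V$ of the interiors of these balls. It is connected, and the assertion follows. □

**Lemma 3.3** *Let $\Omega=\{x\in K:h(x)=h(0)\text{ for all }h\in\mathcal H\}$.*

(i) *$\Omega$ equals $Q:=\{x\in K:h(x)\le h(0)\text{ for all }h\in\mathcal H\}$. In particular, it is a convex body.*

(ii) *There are affine functions $\tau_1,\tau_2,\tau_3$, nonpositive on $\Omega$, such that for every $v\in V$*
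$$\Omega\cap(v+\Pi)=\{x\in v+\Pi:\tau_i(x)\le0,\ i=1,2,3\},$$
*and this set is a nondegenerate triangle contained in $v+\Delta$.*

(iii) *If $x\in K$, $\tau_1(x)>0$ and $\tau_2(x)>0$, then $h(x)\ge h(0)$ for all $h\in\mathcal H$.*

*Proof* The set $Q$ is compact and convex, and $U\subseteq\Omega\subseteq Q$. For $h\in\mathcal H$, the set $N(h)=\{x\in K:h(x)<h(0)\}$ is convex and open in $K$. We claim that
$$\operatorname{conv}(\{p\}\cup Q)\subseteq N(h)\cup Q\qquad\text{for all }p\in N(h).\tag{8}$$
Let $z\notin Q$ belong to the left side, and choose $h'\in\mathcal H$ with $h'(z)>h'(0)$. For small $s>0$, the inequality $h+sh'\le(h+sh')(0)$ holds at $p$ and on $Q$, hence at $z$. Thus $h(z)<h(0)$, which proves (8).

Next, $f_i(5\nu_i)=-7/2$ and $f_j(5\nu_i)=4$. So (4) gives
$$v+5\nu_i\in N(g_i)\setminus Q\qquad(v\in V).\tag{9}$$
On $Q$ we have $t_j\le f_i<1/14$ for all $i\neq j$, again by (4). Hence $\langle\nu_i,x\rangle=-\langle\nu_j+\nu_k,x\rangle>-15/7>-5/2$ on $Q$. Writing $\operatorname{ri}$ for the relative interior, we get
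$$Q\cap(v+\Pi)\subseteq v+\operatorname{ri}\Delta.\tag{10}$$

(i) The set $Q\setminus\Omega$ is convex. Indeed, if $u\in Q\cap N(h)$ and $u'\in Q\cap N(h')$, then $[u,u']\subseteq Q\cap N(h+h')$.

Suppose that it is nonempty. Since $Q$ is the closure of its interior, there are $h\in\mathcal H$ and $u\in N(h)\cap\operatorname{int}Q$. For small $s>0$, the function $h_i=g_i+sh$ satisfies $5\nu_i\in N(h_i)$ and $u\in\operatorname{int}N(h_i)$.

Let $w_i$ be the last point of $[0,5\nu_i]$ in $Q$. By (8) and (9), $w_i\in\operatorname{cl}N(h_i)$. Therefore
$$(w_i,u]\subseteq N(h_i)\cap Q\subseteq Q\setminus\Omega.$$
Each $w_i$ is a positive multiple of $\nu_i$, so
$$0\in\operatorname{conv}\{w_1,w_2,w_3\}\subseteq\operatorname{cl}(Q\setminus\Omega).$$
This contradicts $0\in U\subseteq\Omega$.

(ii) If $N(h)\ne\emptyset$, then $N(h)$ and $\Omega$ are disjoint convex sets. Choose a nonconstant affine function $\tau_h$ with $\tau_h\le0$ on $\Omega$ and $\tau_h\ge0$ on $N(h)$. By (8) and (i),
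$$\operatorname{conv}(\{p\}\cup\Omega)\cap\{\tau_h<0\}\subseteq\Omega\qquad\text{for all }p\in N(h).\tag{11}$$
Put $\tau_i=\tau_{g_i}$ and fix $v\in V$. Since $v\in\operatorname{int}\Omega$, we have $\tau_i(v)<0$.

Suppose that $x\in(v+\Pi)\setminus\Omega$ and $\tau_i(x)\le0$ for all $i$. The last point $w$ of $[v,x]$ in $\Omega$ lies on $\partial\Omega$ and satisfies $\tau_i(w)<0$ for all $i$. Let $\zeta\ne0$ be an outer normal to $\Omega$ at $w$. By (9) and (11), a short step from $w$ towards $v+5\nu_i$ stays in $\Omega$.

Hence $\langle\zeta,\cdot-w\rangle\le0$ at the three vertices of $v+\Delta$. By (10), this affine function vanishes at a relative interior point of $v+\Delta$. It therefore vanishes on all of $v+\Delta$, in particular at $v\in\operatorname{int}\Omega$. This is impossible, and the stated equality follows.

The section is bounded by (10), has relative interior, and is defined by three affine inequalities. It is therefore a nondegenerate triangle.

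(iii) Let $w$ be the vertex of $\Omega\cap\Pi$ at which $\tau_1=\tau_2=0$. By (ii), the gradients of $\tau_1,\tau_2$ are linearly independent, and $\Omega$ coincides with $\{\tau_1\le0,\tau_2\le0\}$ in a neighborhood of $w$ in $X$.

Suppose that $x\in N(h)$. For small $s>0$ we have $w-s(x-w)\in\operatorname{int}\Omega$. Thus $w$ is an interior point of $\operatorname{conv}(\{x\}\cup\Omega)$. By (11), near $w$ we have
$$\{\tau_h<0\}\subseteq\Omega\subseteq\{\tau_h\le0\}.$$
So either $w\in\operatorname{int}\Omega$ or $\Omega$ coincides with a half-space near $w$. Both contradict the preceding description of $\Omega$. □

**Theorem 3.1** *Let $m\ge2$ and $l\ge2$. There are a Lipschitz mapping $F\in\mathcal N$ with convex values and a number $\delta>0$ with the following property. For every $G\in\mathcal N$ with $\rho_C(G,F)<\delta$, the mapping $G+C$ is constant on a convex body $\Omega\subseteq E_l(G,K)$. In particular, $G$ is not strict on $K$.*

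*If $C=\mathbb R^l_+$ and $l\ge3$, one can take $F=\{(f_1,f_2,f_3,0,\dots,0)\}$ and $\delta=1/28$.*

*Proof* The cone $C^*$ has interior and $l\ge2$, so it contains distinct unit vectors $\xi_1,\xi_2,\xi_3$. Choose $\gamma\in(0,1)$ with $\langle\xi_i,\xi_j\rangle<\gamma$ for $i\ne j$. Put $\beta=(1+\gamma)/2$, and take $\kappa>0$ so small that $r_i:=\beta-\kappa f_i$ maps $K$ into $[\gamma,1]$. Define
$$F(x)=\{y\in B_Y:\langle\xi_i,y\rangle\ge-r_i(x),\ i=1,2,3\}.$$

If $|r_i(x)-r_i(x')|\le s$ for all $i$, then $\frac{\gamma}{\gamma+s}F(x)\subseteq F(x')$. Hence $F$ is Lipschitz. If $f(z)\le\lambda f(x_1)+(1-\lambda)f(x_2)$, then $\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(z)$. Hence $F\in\mathcal N$ by Lemma 3.1. Since $-r_i(x)\xi_i\in F(x)$,
$$\sigma_{\xi_i}(F(x))=\kappa f_i(x)-\beta.\tag{12}$$
The single-valued mapping in the statement also belongs to $\mathcal N$. It satisfies (12) with the coordinate vectors $\xi_i$, $\kappa=1$ and $\beta=0$.

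Let $\delta=\kappa/28$, and let $G\in\mathcal N$ satisfy $\rho_C(G,F)<\delta$. Then $\mathcal H=\{p\circ G:p\in\mathcal P\}$ is a convex cone of continuous quasiconvex functions. It contains $g_i=(\sigma_{\xi_i}\circ G+\beta)/\kappa$, and these functions satisfy (4). By (2) and Lemma 3.3(i),
$$\Omega=\{x\in K:G(x)\sim G(0)\}=\{x\in K:G(x)\le^lG(0)\}\tag{13}$$
is a convex body. Equality (13) shows that $\Omega\subseteq E_l(G,K)$.

If $G$ were strict, $\sigma_{\xi_1}\circ G$ could not be constant on a nondegenerate segment. But it is constant on $\Omega$. □

**Theorem 3.2** *Let $m\ge3$ and $l\ge2$, and let $F,\delta$ be as constructed in Theorem 3.1. For every $G\in\mathcal N$ with $\rho_C(G,F)<\delta$, there are $m$-dimensional convex polytopes $D_1\subseteq D_2\subseteq\dots\subseteq D\subseteq K$ with $H(D_n,D)\to0$, and points $a,b$ with $\|a-b\|\ge2$, such that*
$$E_l(G,D)=[a,b],\qquad E_l(G,D_n)=\{a\}\quad\text{for all }n.$$
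*In particular, $E_l(G,D)\not\subseteq\operatorname{Li}E_l(G,D_n)$.*

*Proof* We keep $\mathcal H$ and $\Omega$ from the preceding proof and take $\tau_i$ from Lemma 3.3. Since $m\ge3$, there is a unit vector $v\in V$. Let $a$ and $b$ be the vertices with $\tau_1=\tau_2=0$ of the triangles $\Omega\cap(v+\Pi)$ and $\Omega\cap(-v+\Pi)$. Then $[a,b]\subseteq\Omega\cap\operatorname{int}K$ and $\|a-b\|\ge2$.

The set $O=\{x\in K:\tau_1(x)>0,\ \tau_2(x)>0\}$ has interior, because the two gradients are independent. Choose an $m$-simplex $S\subseteq O$ and a point $c\in S$. Put
$$b_n=b+\tfrac1n(c-b),\qquad D=\operatorname{conv}(S\cup\{a,b\}),\qquad D_n=\operatorname{conv}(S\cup\{a,b_n\}).$$
The polytopes $D_n$ increase, lie in $D$, and satisfy $H(D_n,D)\le\|c-b\|/n$. Moreover, $D\setminus[a,b]\subseteq O$ and $D_n\setminus\{a\}\subseteq O$.

Let $x\in O$. Lemma 3.3(iii) and (2) give $G(a)\le^lG(x)$. Since $x\notin\Omega$, (13) excludes $G(x)\le^lG(a)$. Thus $x$ is not a minimal solution on any feasible set containing $a$. On the other hand, all points of $[a,b]$ belong to $E_l(G,K)$. This proves both equalities. □

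**Remark 3.1** In Theorem 3.2, all hypotheses of Theorem 3.2(c) of Han et al. (2020) hold, with $\varepsilon_n=0$, except strictness. No such neighborhood exists among $C$-convex mappings. If $F$ is $C$-convex, then $F(x)+\eta\|x\|^2e$ is strict for every $\eta>0$, and Lemma 2.1(ii) applies.

**Remark 3.2** No polynomial or real analytic $g=(g_1,g_2,g_3)$ that is naturally quasi $\mathbb R^3_+$-convex on $K$ satisfies (4). By Lemma 3.2 it would be constant, whereas $f_1(0)-f_1(5\nu_1)=7/2$. Hence uniform polynomial approximation cannot preserve natural quasi convexity, already for two variables and three criteria.

The dimension restrictions in Theorem 3.1 are sharp.

**Theorem 3.3** *The mappings that are strict on $K$ are $\rho_C$-dense in $\mathcal N$ if and only if $m=1$ or $l=1$.*

*Proof* Necessity follows from Theorem 3.1. For sufficiency, let $F\in\mathcal N$.

*Case 1: $l=1$.* This case is classical (cf. Kannai 1974), and we include a short proof. We may take $C=\mathbb R_+$. The function $\varphi=\min F$ is continuous and quasiconvex.

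Fix $\eta>0$ and $x_0\in K$. The compact convex set $\{\varphi\le\varphi(x_0)-\eta\}$ lies in a ball $c+rB_X$ that misses $x_0$. Choose a continuous strictly increasing function $\chi$ with
$$\chi<\varphi(x_0)-\eta,\qquad \chi(r)\le\min_K\varphi,\qquad \chi(\|x_0-c\|)>\varphi(x_0)-2\eta.$$
Then $\chi(\|\cdot-c\|)\le\varphi$ on $K$. By compactness, the maximum $\psi$ of finitely many such functions satisfies $\varphi-2\eta<\psi\le\varphi$. Also, $\psi(z)<\max\{\psi(x_1),\psi(x_2)\}$ whenever $z$ lies strictly between $x_1$ and $x_2$. Thus $F+\psi-\varphi$ is strict and lies within $2\eta$ of $F$.

*Case 2: $m=1$.* We may take $K=[0,1]$. If $F+C$ is constant, then $F(x)+\eta xe$ is strict for $\eta>0$.

Otherwise, the points near which $F+C$ is not constant form a nonempty perfect set. Let $\pi$ be the distribution function of a nonatomic probability measure with this support. Then $\pi:K\to K$ is continuous, nondecreasing and onto. Moreover, $\pi(x)=\pi(x')$ exactly when $F+C$ is constant on $[x,x']$.

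Choose $R>0$ with $F(x)\subseteq\frac R2B_Y$ on $K$, and put $F^\circ(x)=(F(x)+C)\cap RB_Y$. Then $F^\circ(x)\sim F(x)$. To check continuity, let $s=H(F(x),F(x'))\le R/2$, and let $y+c\in F^\circ(x)$ with $y\in F(x)$ and $c\in C$. Take $y'\in F(x')$ with $\|y-y'\|\le s$. The point $y'+(1-2s/R)c$ belongs to $F^\circ(x')$ and is within $4s$ of $y+c$.

Consequently, $F^\circ=\hat F\circ\pi$ for some $\hat F\in\mathcal N$ such that $\hat F+C$ is constant on no nondegenerate interval. For $0<\eta<1$, the function $\pi_\eta(x)=(1-\eta)\pi(x)+\eta x$ is an increasing homeomorphism of $K$. So $\hat F\circ\pi_\eta$ belongs to $\mathcal N$ and satisfies the hypothesis of Lemma 2.2(ii). It converges uniformly to $F^\circ$ as $\eta\to0$, and Lemma 2.2 completes the proof. □

**Remark 3.3** We do not know whether an open set of mappings violating the lower convergence exists for $m=2$ and $l\ge2$. We also do not settle the density question within the single-valued mappings with two criteria. Finally, our proofs use that one $\lambda$ in (1) serves all elements of $F(x_1)$ and $F(x_2)$. They make no claim about the weaker set-valued notion in which $\lambda$ may depend on these elements.

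## 4 Extended well-posedness

We now show that the other conclusions obtained from strictness hold generically, in all dimensions.

**Definition 4.1** (Han et al. 2020) (SOP) is *extended well-posed* with respect to $\{D_n\}$ if $E_l(F,D)\ne\emptyset$ and every sequence $x_n\in E_l(F,\varepsilon_n,D_n)$ with $\varepsilon_n\to0^+$ has a subsequence whose distance to $E_l(F,D)$ tends to zero.

**Theorem 4.1** *For all $m,l\ge1$ there is a dense $G_\delta$ subset $\mathcal G$ of $(\mathcal N,\rho)$ with the following property. If $F\in\mathcal G$, $D\subseteq K$ is compact and convex, and $D_n\subseteq K$ satisfy $D_n\to D$, then:*

(i) *$E_l(F,D)=W_l(F,D)\ne\emptyset$;*

(ii) *$\operatorname{Ls}E_l(F,\varepsilon_n,D_n)\subseteq E_l(F,D)$ whenever $0\le\varepsilon_n\to0$;*

(iii) *(SOP) is extended well-posed with respect to $\{D_n\}$.*

*Proof* Let $\mathcal G$ consist of the $F\in\mathcal N$ such that, for all $u,x\in K$,
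$$F(u)\le^lF(x),\ F(u)\not\sim F(x)\quad\Longrightarrow\quad F(z)\ll^lF(x)\text{ for some }z\in[u,x].\tag{14}$$
Its complement is the union over $k\in\mathbb N$ of the sets $\mathcal B_k$ of mappings that violate (14) at a pair with $\Psi(F(x))-\Psi(F(u))\ge1/k$.

Each $\mathcal B_k$ is closed. Indeed, let $F^n\in\mathcal B_k$ converge to $F$, and pass to a subsequence along which the violating pairs $(u_n,x_n)$ converge to $(u,x)$. The relation $\le^l$ and the inequality for $\Psi$ pass to the limit. If $F(su+(1-s)x)\ll^lF(x)$ for some $s\in[0,1]$, the same would hold for $F^n,u_n,x_n$ with large $n$, by Remark 2.1. Hence $F\in\mathcal B_k$, and $\mathcal G$ is a $G_\delta$ set.

For density, we show that $F_\eta\in\mathcal G$ for all $F\in\mathcal N$ and $\eta>0$. Suppose that $F_\eta(u)\le^lF_\eta(x)$ and $F_\eta(u)\not\sim F_\eta(x)$. Then $F(u)\not\sim F(x)$. Since $[u,x]$ is connected, it contains a point $z$ with $F(z)$ equivalent to neither $F(u)$ nor $F(x)$. Lemma 2.2(i) gives $\lambda\in[0,1]$ such that
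$$F_\eta(x)\subseteq\lambda F_\eta(u)+(1-\lambda)F_\eta(x)+C\subseteq F_\eta(z)+\operatorname{int}C.$$
This is (14) for $F_\eta$.

Now let $F\in\mathcal G$. A minimizer of $\Psi\circ F$ on $D$ belongs to $E_l(F,D)$, and $E_l(F,D)\subseteq W_l(F,D)$. If $x\in D\setminus E_l(F,D)$, then (14) and the convexity of $D$ give $z\in D$ with $F(z)\ll^lF(x)$. So $x\notin W_l(F,D)$ by Remark 2.1, which proves (i). Assertion (ii) follows from (i) and Lemma 2.1(i). Assertion (iii) follows from (i), (ii) and the compactness of $K$. □

The following example shows that the exceptional set cannot be omitted.

**Example 4.1** Let $K=D=D_n=[0,1]$, $C=\mathbb R^2_+$ and $F(x)=\{(x,0)\}$. Then $E_l(F,D)=\{0\}$, while $E_l(F,\varepsilon,D)=D$ for every $\varepsilon>0$. Hence (SOP) is not extended well-posed.

Combining Theorems 3.2 and 4.1 extends the counterexample to weak solutions and positive tolerances.

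**Corollary 4.1** *Let $m\ge3$ and $l\ge2$. There is an open ball in $(\mathcal N,\rho)$ with a dense $G_\delta$ subset whose members $G$ have both of the following properties.*

(i) *All conclusions of Theorem 4.1 hold for $G$.*

(ii) *For some convex polytopes $D_n\to D$ in $K$ and some positive $\varepsilon_n\to0$, both inclusions in Lemma 2.1(ii) fail for $G$.*

*Proof* Let $G\in\mathcal G$ satisfy $\rho(G,F)<\delta$, with $F,\delta$ from Theorem 3.1. Theorems 3.2 and 4.1 give
$$E_l(G,D)=W_l(G,D)=[a,b],\qquad W_l(G,D_n)=\{a\}.$$
For fixed $n$, apply Lemma 2.1(i) to the constant sequence with value $D_n$. By compactness, there is $\varepsilon_n\in(0,1/n)$ with
$$E_l(G,\varepsilon_n,D_n)\subseteq W_l(G,\varepsilon_n,D_n)\subseteq a+\tfrac1nB_X.$$
Thus neither lower limit contains $b$. □
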